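# NP-Hardness of Consensusability for Single-Input Multi-agent Systems with Long Delay and Packet Dropout Under Predictor-like Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the conditions of Xu, Zhang and Xie for mean-square consensusability under predictor-like protocols can be sharpened. The agents are controllable, have a single input and no stable modes, and share one Bernoulli dropout process. We first prove that an undirected graph affects consensusability only through its eigenratio. We then prove that deciding consensusability is NP-hard when the delay is written in binary. This holds for every fixed rational dropout rate in $(0,1)$ and every fixed connected graph with rational weights, other than a complete graph with equal weights. Thus, unless P = NP, the exact criteria known for zero delay, zero dropout and scalar agents have no common extension that can be checked in polynomial time. The hard instances have exponentially long delays, and the case of a fixed delay remains open.

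**Index Terms:** Consensusability, delay, packet dropout, predictor-like protocol, NP-hardness.

## I. Introduction

A network of identical linear agents is consensusable if some common feedback gain drives the agents to agreement. For single-input agents without stable modes, this property has had simple exact descriptions. Let $A$ be the state matrix, let $\lambda_2$ and $\lambda_N$ be the extreme nonzero Laplacian eigenvalues, and put $\delta=(\lambda_N-\lambda_2)/(\lambda_N+\lambda_2)$. Over perfect channels, You and Xie [2] obtained the criterion $\delta|\det A|<1$. With a common dropout process of rate $p$ and no delay, the criterion is

$$(1-p)(1-\delta^2)>1-(\det A)^{-2}.\tag{1}$$

Sufficiency of (1) is due to Xu, Xiao and Xie [3], and necessity to Xu, Mo and Xie [4].

Xu, Zhang and Xie [1] added an input delay $d$ and compensated it by a predictor, building on single-plant Riccati theory such as [5]. They gave a sufficient Riccati condition, a necessary condition for single-input agents, and an exact criterion for scalar agents. Their protocol reduces the problem to one of the original state dimension, in which the delay appears only through $A^dB$. It is therefore natural to expect an exact single-input formula that contains all of these results.

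Hardness results are known for other feedback problems. Blondel and Tsitsiklis [6] treated bounded gains and simultaneous output feedback. Unconstrained static output feedback was recently shown to be NP-hard [7]–[10], in [10] even for a single input. These results do not cover the present problem. Here the whole predicted state is available, the gain is unconstrained, and the modes differ only by a scalar factor. Moreover, the underlying deterministic problem is solved by [2].

In this paper we show that one part of the expected formula survives: only the two extreme Laplacian modes matter (Theorem 1). However, the remaining two-mode problem is NP-hard for binary-encoded delays (Theorem 2). This holds on every fixed connected graph with rational weights and $\lambda_2<\lambda_N$, for example the path on three vertices, and at every fixed rational $p\in(0,1)$. The hard instances become consensusable if either the delay or the dropout is removed, so the difficulty comes from their interaction.

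Coupling blocks with discrete choices through one sum is a familiar pattern in reductions, used for instance in [9]. The new ingredient is a block whose discrete choice is created by the noise, with a weight set by the delay.

Sections II and III describe the model. Section IV collects preliminaries, Section V contains the main results, and Section VI concludes. Two lemmas are proved in the Appendix.

*Notation.* We write $x'$ for the transpose, $x^H$ for the conjugate transpose, $\mathbf 1$ for the all-ones vector and $\mathrm i$ for the imaginary unit. For a rational function, $\|\cdot\|$ is the normalized $L^2$ norm on the unit circle. A matrix or polynomial is *Schur* if its eigenvalues or zeros lie in the open unit disk.

## II. Algebraic Graph Theory

Let $\mathcal G$ be a connected undirected graph on $N\ge2$ vertices, with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L_{\mathcal G}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The *eigenratio* is $\lambda_2/\lambda_N$.

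It equals one exactly when $L_{\mathcal G}=\lambda_2(I-\mathbf 1\mathbf 1'/N)$, that is, when $\mathcal G$ is complete with equal weights. If the weights are rational, the eigenvalues are algebraic numbers.

## III. Problem Formulation

As in [1], the agents obey

$$x_i(k+1)=Ax_i(k)+\gamma(k)Bu_i(k-d),\qquad i=1,\dots,N.\tag{2}$$

The variables $\gamma(k)\in\{0,1\}$ are i.i.d., with $\Pr(\gamma(k)=0)=p\in(0,1)$. Put $\mu=1-p$ and $s=p/(1-p)$. The predictor-like protocol is

$$\xi_i(k)=A^dx_i(k)+\mu\sum_{l=1}^dA^{l-1}Bu_i(k-l),\qquad u_i(k)=K\sum_ja_{ij}\big(\xi_j(k)-\xi_i(k)\big).\tag{3}$$

**Assumption 1.** $B\in\mathbb R^n$, the pair $(A,B)$ is controllable, and $A$ has no eigenvalue in the open unit disk.

**Definition 1.** A gain $K$ *achieves consensus* if $\mathbb E|x_i(k)-x_j(k)|^2\to0$ for all $i,j$ and all initial states and inputs. The system is *mean-square consensusable* if such a gain exists.

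Define the polynomials

$$a(z)=\det(zI-A),\qquad q(z)=\mu K\operatorname{adj}(zI-A)B,\qquad r(z)=\mu K\operatorname{adj}(zI-A)A^dB.$$

By controllability, $q$ ranges over all real polynomials of degree less than $n$. Since $\operatorname{adj}(zI-A)(zI-A)=aI$, the polynomial $r$ is the remainder of $z^dq$ modulo $a$. For $t>0$, put

$$c_t=ta+q,\qquad J(t)=\begin{cases}\|r/c_t\|^2,&c_t\text{ Schur},\\ \infty,&\text{otherwise}.\end{cases}$$

The next lemma restates [1, Theorem 1 and Lemma 1] in terms of transfer functions. We include a direct proof.

**Lemma 1.** Under Assumption 1, $K$ achieves consensus if and only if $sJ(1/\lambda_i)<1$ for $i=2,\dots,N$.

*Proof.* Diagonalize $L_{\mathcal G}$. Consensus means that $\mathbb E|x(k)|^2\to0$ in each mode $\lambda=\lambda_i$, $i\ge2$. In such a mode, $u=-\lambda K\xi$. With $A_\lambda=A-\lambda\mu BK$,

$$\xi(k+1)=A_\lambda\xi(k)+(\gamma(k)-\mu)A^dBu(k-d).$$

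The noise terms are centered and uncorrelated. Hence $U(k)=\mathbb Eu(k)^2$ satisfies

$$U(k)=(\lambda KA_\lambda^k\xi(0))^2+p\mu\sum_{l=0}^{k-1}(\lambda KA_\lambda^{k-1-l}A^dB)^2\,U(l-d).$$

We have $\det(zI-A_\lambda)=\lambda c_{1/\lambda}$ and $\lambda\mu K(zI-A_\lambda)^{-1}A^dB=r/c_{1/\lambda}$. So when $A_\lambda$ is Schur, the kernel of this renewal equation has mass $sJ(1/\lambda)$. If the mass is less than one, $U$ is summable. Then $\xi$ tends to zero in mean square, and so does $x$, because $A$ is invertible.

Conversely, suppose that $x$ tends to zero in mean square for all initial data. Then $U\to0$ by (2), so $\mathbb E\xi(k)=A_\lambda^k\xi(0)\to0$. Thus $A_\lambda$ is Schur, and in particular $K\ne0$. Choose $K\xi(0)\ne0$. The kernel has a finite first moment, so by the renewal theorem a mass of at least one would contradict $U\to0$. ∎

As a function of $q$, $J$ does not involve $p$. The system is therefore consensusable exactly when $p<p_c$, where

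$$J^*=\inf_q\max_{i\ge2}J(1/\lambda_i),\qquad p_c=\frac1{1+J^*}.$$

We call $p_c$ the *critical dropout rate*.

## IV. Preliminaries on the Schur–Cohn Matrix and an Allocation Problem

### A. The Schur–Cohn matrix

For a real polynomial $c$ of degree $n$, put $c^*(z)=z^nc(1/z)$. Define the symmetric matrix $S(c)$ by

$$\frac{c(z)c(w)-c^*(z)c^*(w)}{zw-1}=\sum_{i,j=0}^{n-1}S(c)_{ij}z^iw^j.\tag{4}$$

We use two classical facts. The first is the Schur–Cohn criterion [11]. The second is the Christoffel–Darboux formula for the weight $|c|^{-2}$ [12].

**Lemma 2.** The polynomial $c$ is Schur if and only if $S(c)>0$. In that case $\|r/c\|^2=\mathbf r'S(c)^{-1}\mathbf r$ for every real polynomial $r$ of degree less than $n$ with coefficient vector $\mathbf r$.

**Lemma 3.** Let $A$ have simple eigenvalues $\alpha_1,\dots,\alpha_n$ with $|\alpha_i|>1$. Let $c_t$ be Schur, with zeros $z_1,\dots,z_n$. Put $\phi=c_t^*/c_t$, $\rho_i=|\alpha_i|^{-2d}$, and

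$$G_{ij}=\frac{1-\phi(\alpha_i)\overline{\phi(\alpha_j)}}{(\alpha_i\bar\alpha_j)^d(\alpha_i\bar\alpha_j-1)},\qquad g_{ik}=\rho_i\frac{1-|z_k|^2}{|\alpha_i-z_k|^2}.$$

Then $G>0$, $J(t)=\mathbf 1'G^{-1}\mathbf 1$, and

$$\max_kg_{ik}\le G_{ii}\le\sum_kg_{ik},\qquad |G_{ij}|\le\frac{2\sqrt{\rho_i\rho_j}}{|\alpha_i\bar\alpha_j-1|}.\tag{5}$$

*Proof.* The matrix $Y_{il}=\alpha_i^{l-d}/c_t(\alpha_i)$, $0\le l<n$, is invertible. By (4), $G=YS(c_t)Y^H$. Also $Y\mathbf r=\mathbf 1$, since $r(\alpha_i)=\alpha_i^dc_t(\alpha_i)$. Lemma 2 now gives the first two claims.

Next,

$$|\phi(\alpha_i)|^2=\prod_k\left|\frac{1-\bar z_k\alpha_i}{\alpha_i-z_k}\right|^2=\prod_k(1-e_k),\qquad e_k=\frac{(|\alpha_i|^2-1)g_{ik}}{\rho_i}\in(0,1].$$

The bounds (5) follow from $|\phi(\alpha_i)|\le1$ and $\max_k e_k\le1-\prod_k(1-e_k)\le\sum_k e_k$. ∎

### B. An allocation problem

Fix algebraic numbers $t_+>t_->0$ with $t_+t_-=1$. Put $\Sigma=t_++t_-$ and $\Delta=t_+-t_-$. A *state* is a triple $(y,X_+,X_-)\in[0,\infty)\times[0,1)^2$ such that

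$$X_+m_-+X_-m_+\ge\Delta,\qquad m_\pm=\sqrt{t_\pm^2+y^2}.\tag{6}$$

Inequality (6) says that the disks with centers $1/(t_\pm+\mathrm iy)$ and radii $X_\pm/m_\pm$ intersect. It is therefore equivalent to the existence of $\chi\in\mathbb C$ with

$$|1-\chi(t_\pm+\mathrm iy)|\le X_\pm\quad\text{for both signs}.\tag{7}$$

At a *price* $\beta>0$, the state has two costs,

$$F_\pm=\frac{\beta y}{t_\pm}+f(X_\pm),\qquad f(X)=\frac1{1-X^2}.$$

For $\omega\in(0,1)$, put $\omega_+=\omega$ and $\omega_-=1-\omega$. Let $\Phi(\omega,\beta)$ be the minimum of $\omega_+F_++\omega_-F_-$ over all states. Let $\mathcal T(\omega,\beta)$ be the set of values of the *imbalance* $F_+-F_-$ at the minimizing states.

**Lemma 4.** There are algebraic numbers $\omega\in(0,1)$ and $\beta_0,\beta_1>0$, and constants $C,\theta>0$, with the following properties.

1. $\mathcal T(\omega,\beta_0)=\{\tau_0\}$, where $\tau_0\ne0$.
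2. $\mathcal T(\omega,\beta_1)$ is finite, has at least two elements, and contains an element of sign opposite to $\tau_0$.
3. For $\beta\in\{\beta_0,\beta_1\}$ and $0<\epsilon\le1$, every state with $\omega_+F_++\omega_-F_-\le\Phi(\omega,\beta)+\epsilon$ has imbalance within $C\epsilon^\theta$ of $\mathcal T(\omega,\beta)$.

An instance of EXACT COVER consists of nonempty sets $\mathcal S_1,\dots,\mathcal S_M\subseteq\{1,\dots,N_0\}$. The question is whether some of them partition $\{1,\dots,N_0\}$. This problem is NP-complete [13]. We call a quantity *moderate* if its modulus is at most $2^{P(M+N_0)}$, for a polynomial $P$ that does not depend on the instance.

**Lemma 5.** From an instance of EXACT COVER one can compute, in polynomial time, moderate algebraic numbers $W_0,\dots,W_{M+1}\ge1$ and $V\ge1$, and a rational $\epsilon\in(0,1)$ with $1/\epsilon$ moderate, such that the following holds.

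Consider $M+2$ states with prices $\beta^{(0)}=\beta_0$ and $\beta^{(j)}=\beta_1$ for $j\ge1$. Put $U_\pm=\sum_jW_jF_{j,\pm}$.

1. If an exact cover exists, some choice of states has $\max U_\pm\le V+\epsilon/4$, with all $y_j$, $1/y_j$ and $f(X_{j,\pm})$ moderate.
2. Otherwise, every choice of states has $\max U_\pm>V+\epsilon$.

Lemmas 4 and 5 are proved in the Appendix.

## V. Mean-square Consensusability

We first show that the interior Laplacian eigenvalues play no role.

**Theorem 1.** Under Assumption 1, $J:(0,\infty)\to[0,\infty]$ is convex for every gain. Consequently, $K$ achieves consensus if and only if

$$S(a/\lambda+q)>s\,\mathbf r\mathbf r'\qquad\text{for }\lambda=\lambda_2\text{ and }\lambda=\lambda_N.$$

Moreover, $p_c$ depends on the graph only through $\lambda_2/\lambda_N$.

*Proof.* The polynomial $a^*$ has degree $n$ and all its zeros in the closed unit disk. It is thus a limit of Schur polynomials, so $S(a)=-S(a^*)\le0$.

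By (4), $S(c_t)$ equals $t^2S(a)$ plus an affine function of $t$. Hence it is concave in the semidefinite order. The map $S\mapsto\mathbf r'S^{-1}\mathbf r$ is convex and nonincreasing on positive definite matrices, so Lemma 2 shows that $J$ is convex.

The stated criterion follows from Lemma 1 and a Schur complement. Finally, a common scaling of $\lambda_2$ and $\lambda_N$ can be absorbed in $K$. ∎

**Remark 1.** The fact that the Schur values of $t$ form an interval is an instance of the theory of convex directions; see Rantzer [14]. Theorem 1 extends it to the noise gain.

We now state the main result.

**Theorem 2.** Fix a rational $p\in(0,1)$ and a connected undirected graph with rational weights and $\lambda_2<\lambda_N$. Given rational $(A,B)$ satisfying Assumption 1 and a delay $d$ written in binary, it is NP-hard to decide whether (2) is mean-square consensusable under (3).

This remains true for instances in which $A$ is normal with simple eigenvalues strictly outside the unit circle, $\|A^d\|\le d$, and $|p_c-p|\ge1/d$.

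The construction uses clusters of three eigenvalues. Gain spent on the center eigenvalue has a linear cost, and it makes the two side eigenvalues less sensitive to the difference between $\lambda_2$ and $\lambda_N$. Each cluster thereby realizes one state of Section IV-B. The delay turns small changes in the moduli of the eigenvalues into arbitrary weights.

*Proof.* Scale the Laplacian so that $\lambda_2\lambda_N=1$, and put $t_+=1/\lambda_2$ and $t_-=1/\lambda_N$. By Theorem 1,

$$J^*=\inf_q\max J(t_\pm).$$

Apply Lemma 5 to an instance of EXACT COVER, and set

$$w_j=\frac{W_j}{2s(V+\epsilon/2)},\qquad\epsilon_1=\frac{\epsilon}{8(V+\epsilon/2)}.$$

Let $\nu$ be a small negative power of two. All constants in $O(\cdot)$ below are moderate and independent of $\nu$. All estimates hold once $1/\nu$ exceeds a moderate bound. In particular, $w_j$, $1/w_j$, $1/\epsilon_1$ and the dimension $n$ are $O(1)$.

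**Step 1: The instance.** Put $d=\nu^{-4}$ and $\theta_j=(j+1)/(M+3)$ for $0\le j\le M+1$. Write each eigenvalue as $\alpha=(1+\ell)\zeta$ with $|\zeta|=1$, and let $\rho=|\alpha|^{-2d}$. Cluster $j$ consists of one *center* and two *sides*, labeled by $\varsigma=\pm1$:

$$\begin{aligned}
\text{center:}\quad&\zeta=e^{\mathrm i\theta_j}+O(\nu^5),&\frac{\nu}{2\rho}&=w_j\beta^{(j)}(1+O(\nu)),\\
\text{sides:}\quad&\zeta=e^{\mathrm i(\theta_j+\varsigma\nu)}+O(\nu^5),&\frac{2\ell}{\rho}&=\frac{w_j}2(1+O(\nu)).
\end{aligned}\tag{8}$$

Without the error terms, the equations on the right have solutions $\ell\in[\nu^4,\nu^3]$. Indeed, their left sides increase with $\ell$, are $O(\nu)$ at $\ell=\nu^4$, and are exponentially large in $1/\nu$ at $\ell=\nu^3$.

We locate these solutions by bisection on the logarithms of the equations. We then round each $\alpha$ to a number with rational real and imaginary parts, with error at most $\nu^5$. Rounding changes $\ell$ and $\rho$ by factors $1+O(\nu)$, so (8) holds. The computation takes time polynomial in the instance size and $\log(1/\nu)$.

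Let $A$ be block diagonal, with one block $\begin{bmatrix}\operatorname{Re}\alpha&-\operatorname{Im}\alpha\\ \operatorname{Im}\alpha&\operatorname{Re}\alpha\end{bmatrix}$ for each of these numbers. Let $B=(1,0,\dots,1,0)'$. The $n=6(M+2)$ eigenvalues are simple and nonreal, so Assumption 1 holds. They form the clusters above and the conjugate clusters.

We have $\rho=O(\nu)$ at centers and $\rho=O(\ell)=O(\nu^3)$ at sides. Eigenvalues in different clusters are at distance at least $1/O(1)$. Within a cluster,

$$\alpha_{\rm side}-\alpha_{\rm center}=\nu\zeta_{\rm center}(\varsigma\mathrm i+O(\nu)).\tag{9}$$

Both $|\alpha_i-\alpha_j|$ and $|\alpha_i\bar\alpha_j-1|$ are at least $|\zeta_i-\zeta_j|$. Hence, for any two distinct eigenvalues,

$$\frac{\sqrt{\rho_i\rho_j}}{|\alpha_i-\alpha_j|}=O(\nu),\qquad\frac{\sqrt{\rho_i\rho_j}}{|\alpha_i\bar\alpha_j-1|}=O(\nu).\tag{10}$$

We describe a gain by its residues $q_i=q(\alpha_i)/a'(\alpha_i)$, where $a'$ is the derivative of $a$. These are arbitrary, subject to conjugate symmetry, and

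$$\frac{c_t(z)}{a(z)}=t+\sum_i\frac{q_i}{z-\alpha_i}.\tag{11}$$

**Step 2: The cost separates.** Let $t\in\{t_+,t_-\}$, and let $c_t$ be Schur. Suppose that every row of $(g_{ik})$ contains a *large* entry, meaning one whose reciprocal is $O(1)$.

This holds whenever $J(t)\le2/s$. In that case Cauchy–Schwarz gives $G_{ii}J(t)\ge1$, so by (5) each row has an entry of at least $s/(2n)$.

For every $i$ and $k$,

$$1-|z_k|^2\le2|\alpha_i-z_k|.\tag{12}$$

For $i\ne j$, one of $|\alpha_i-z_k|$ and $|\alpha_j-z_k|$ is at least $|\alpha_i-\alpha_j|/2$. So (10) and (12) give

$$\sqrt{g_{ik}g_{jk}}\le\frac{4\sqrt{\rho_i\rho_j}}{|\alpha_i-\alpha_j|}=O(\nu).$$

Thus, in a column containing a large entry, all other entries are $O(\nu^2)$. The large entries of the $n$ rows therefore occupy $n$ different columns. Number the zeros so that these entries are the $g_{ii}$.

By (5) and (10), $G=\operatorname{diag}(g_{ii})+O(\nu)$, and the diagonal matrix has inverse $O(1)$. Lemma 3 and (12) yield

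$$J(t)=\sum_i\frac1{g_{ii}}+O(\nu),\qquad\alpha_i-z_i=O(\rho_i).\tag{13}$$

Each row has exactly one large entry, and $c_t$ is real. Hence conjugate eigenvalues contribute equally to this sum.

We record one more formula. For a side of cluster $j$, write $z_i=\alpha_i-2\ell_i\zeta_ix$. Then

$$1-|z_i|^2=2\ell_i(2\operatorname{Re}x-1)-\ell_i^2|1-2x|^2.$$

Whenever $x$ and $1/x$ are $O(1)$, (8) therefore gives

$$g_{ii}=\frac2{w_j}\left(1-|1-1/x|^2\right)+O(\nu).\tag{14}$$

**Step 3: If a cover exists, then $sJ^*\le1-\epsilon_1$.** Take the states from Lemma 5(1). We describe cluster $j$, omitting its index from the state.

Choose $\chi$ as in (7), and put $\chi_{-1}=\chi$ and $\chi_{+1}=\bar\chi$. Both $\chi$ and $1/\chi$ are $O(1)$, and

$$|1-\chi_\varsigma(t_\pm-\varsigma\mathrm iy)|\le X_\pm.$$

Set $q_i=\nu\zeta_iy$ at the center and $q_i=2\ell_i\zeta_i/\chi_\varsigma$ at the sides. Use the conjugate residues on the conjugate cluster. Fix $t\in\{t_+,t_-\}$.

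*Near the center*, put $z=\alpha_i-\nu\zeta_iu$ with $|u-y/t|\le y/(2t)$. On this disk $\operatorname{Re}u\ge1/O(1)$, so by (9) the distance from $z$ to either side is at least $\nu/O(1)$. Hence (11) equals $t-y/u+O(\nu)$ uniformly. Rouché's theorem gives a zero $z_i$ with $u=y/t+O(\nu)$. It satisfies $1-|z_i|^2=2\nu(y/t+O(\nu))>0$, and

$$\frac1{g_{ii}}=\frac{w_j\beta^{(j)}y}{t}+O(\nu).$$

*Near a side*, put $z=\alpha_i-2\ell_i\zeta_ix$ with $|x-x_0|\le|x_0|/2$, where $1/x_0=\chi_\varsigma(t-\varsigma\mathrm iy)$. By (9), expression (11) equals

$$t-\varsigma\mathrm iy-\frac1{\chi_\varsigma x}+O(\nu)$$

uniformly. Rouché's theorem gives a zero $z_i$ with $x=x_0+O(\nu)$. By (14), $g_{ii}>0$, so $|z_i|<1$. Moreover, at $t=t_\pm$,

$$\frac1{g_{ii}}\le\frac{w_j}2f(X_\pm)+O(\nu).$$

The disks used are disjoint, so we have found all $n$ zeros. Thus $c_t$ is Schur and Step 2 applies. Including the conjugate clusters,

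$$sJ(t_\pm)\le2s\sum_jw_jF_{j,\pm}+O(\nu)=\frac{U_\pm}{V+\epsilon/2}+O(\nu)\le1-2\epsilon_1+O(\nu).$$

**Step 4: If no cover exists, then $sJ^*\ge1+\epsilon_1$.** It suffices to consider gains with $J(t_\pm)\le2/s$. Step 2 then applies at both values of $t$. Taking residues in (11) gives

$$q_i=t(\alpha_i-z_i)\prod_{l\ne i}\left(1+\frac{\alpha_l-z_l}{\alpha_i-\alpha_l}\right).\tag{15}$$

The zeros depend on $t$, but $q_i$ does not. By (13), each factor in the product is $1+O(\nu)$, except when $\alpha_i$ is a side and $\alpha_l$ is the center of the same cluster.

Fix cluster $j$. At its center, define $v=q_i/(\nu\zeta_i)$ and $y=|v|$. By (13) and (15), $v=O(1)$ and $\alpha_i-z_i=\nu\zeta_i(v/t+O(\nu))$. Using (12) and (8),

$$\frac1{g_{ii}}\ge\frac{|\alpha_i-z_i|}{2\rho_i}=\frac{w_j\beta^{(j)}y}t+O(\nu).\tag{16}$$

At a side, write $z_i=\alpha_i-2\ell_i\zeta_ix_\pm$ for $t=t_\pm$. Then $x_\pm=O(1)$ by (13), and $|x_\pm|>1/2$ because $|z_i|<1$. By (9), the exceptional factor in (15) is $1-\varsigma\mathrm iv/t+O(\nu)$. Hence

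$$x_+(t_+-\varsigma\mathrm iv)=\frac{q_i}{2\ell_i\zeta_i}+O(\nu)=x_-(t_--\varsigma\mathrm iv)+O(\nu).$$

Divide by $x_+x_-$ and put $Z_{\pm,\varsigma}=1-1/x_\pm$. This gives

$$\Delta=Z_{-,\varsigma}(t_+-\varsigma\mathrm iv)-Z_{+,\varsigma}(t_--\varsigma\mathrm iv)+O(\nu).\tag{17}$$

Let $X_\pm^2$ be the mean of $|Z_{\pm,\varsigma}|^2$ over the two sides. The corresponding mean of $|t_\pm-\varsigma\mathrm iv|^2$ is $t_\pm^2+y^2=m_\pm^2$. Averaging (17) and applying Cauchy–Schwarz gives

$$\Delta\le X_-m_++X_+m_-+O(\nu).$$

Since $g_{ii}$ is large, (14) shows that $1-|Z_{\pm,\varsigma}|^2\ge1/O(1)$. By (14) and the convexity of $u\mapsto1/(1-u)$, the two sides contribute at least $w_jf(X_\pm)-O(\nu)$ to the sum in (13).

Increasing $X_-$ by $O(\nu)$ makes $(y,X_+,X_-)$ a state, and changes $f(X_-)$ by only $O(\nu)$. We have thus obtained one state for each cluster, the same for both values of $t$. By (13), (16) and Lemma 5(2),

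$$s\max J(t_\pm)\ge\frac{\max U_\pm}{V+\epsilon/2}-O(\nu)\ge1+4\epsilon_1-O(\nu).$$

**Step 5: Choice of $\nu$.** Take $\log_2(1/\nu)$ to be a sufficiently large fixed polynomial in $M+N_0$. Then all the estimates hold, the final errors in Steps 3 and 4 are less than $\epsilon_1$, and the reduction runs in polynomial time. The system is consensusable exactly when a cover exists.

The matrix $A$ is normal, and $\|A^d\|=\max_i\rho_i^{-1/2}=O(\nu^{-2})\le d$. Finally, $|sJ^*-1|\ge\epsilon_1$ implies $|p_c-p|\ge p(1-p)\epsilon_1/2\ge1/d$. ∎

**Corollary 1.** Fix a graph as in Theorem 2, and encode $d$ in binary. Unless P = NP, no algorithm computes $p_c$ to $b$ binary digits in time polynomial in $b$ and the length of $(A,B,d)$.

*Proof.* Take $p=1/2$. On the instances of Theorem 2, $b=\log_2d+2$ digits decide whether $p<p_c$. ∎

**Remark 2.** The hard instances have $|\det A|=1+O(\nu^3)$. They therefore satisfy both (1) and $\delta|\det A|<1$. Each of them becomes consensusable if $d$ or $p$ is replaced by zero.

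**Remark 3.** When $\lambda_2=\lambda_N$, the problem concerns a single plant, and Lemma 3 recovers a closed form. For simple eigenvalues outside the unit circle,

$$G\le G_0:=\left[(\alpha_i\bar\alpha_j)^{-d}(\alpha_i\bar\alpha_j-1)^{-1}\right]_{i,j}.$$

Equality holds when $c_t$ is a multiple of $a^*$, so $J^*=\mathbf 1'G_0^{-1}\mathbf 1$.

**Remark 4.** Binary encoding fits the tests of [1], whose dimension does not grow with $d$. The hardness does not come from evaluating $A^dB$. In our instances $\|A^k\|\le d$ for all $k\le d$, so repeated squaring gives $A^dB$ to any polynomial number of digits in polynomial time. The proof does, however, use exponentially large $d$. It does not establish hardness for a fixed or unary delay, or for approximating $p_c$ within a constant.

## VI. Conclusions

For controllable single-input agents without stable modes, consensusability under the predictor-like protocol depends on an undirected graph only through its eigenratio. With a binary-encoded delay, deciding it is NP-hard at every fixed rational dropout rate in $(0,1)$, on every fixed connected graph with rational weights and eigenratio less than one. Unless P = NP, the gap between the sufficient and necessary conditions of [1] therefore cannot be closed by a polynomial-time test. The complexity for a fixed positive delay is open.

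## Appendix

### A. Proof of Lemma 4

**Reduction to one variable.** Fix $\omega$ and $y$. Minimizing $\omega_+f(X_+)+\omega_-f(X_-)$ subject to (6) is a strictly convex problem. Its solution is determined by

$$\omega_\pm f'(X_\pm)=\eta m_\mp,\qquad X_+m_-+X_-m_+=\Delta,\qquad\eta>0.\tag{18}$$

Indeed, $f'$ maps $[0,1)$ onto $[0,\infty)$ with $f''>0$. As $\eta$ grows, $X_+m_-+X_-m_+$ increases from $0$ to $m_++m_->\Delta$, so (18) has exactly one solution.

By the implicit function theorem, the solution and the minimum value $H(\omega,y)$ are real analytic on $(0,1)\times\mathbb R$. They are even in $y$. Also $H>1$, and $H\to1$ as $y\to\infty$.

Put $\Lambda=\omega_+/t_++\omega_-/t_-$. The minimizing states correspond to the minimizers of $\beta\Lambda y+H(\omega,y)$ over $y\ge0$. This function is analytic and tends to infinity, so it has finitely many minimizers. Define

$$\beta_c(\omega)=\max_{y>0}\frac{H(\omega,0)-H(\omega,y)}{\Lambda y}.$$

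The quotient is positive for large $y$. It tends to zero as $y\to0$ and as $y\to\infty$, locally uniformly in $\omega$. Hence $\beta_c$ is positive and continuous, and the maximizers stay locally in a compact subset of $(0,\infty)$.

For $\beta>\beta_c$, the only minimizer is $y=0$. For $\beta=\beta_c$, the minimizers are $y=0$ and the maximizers of the quotient. Let $\tau^0(\omega)$ be the imbalance at $y=0$. Let $\mathcal T^+(\omega)$ be the nonempty set of imbalances at the positive minimizers for $\beta=\beta_c(\omega)$.

Put $\omega^*=t_-/\Sigma$. By (18), $\tau^0(\omega)$ has the sign of $\omega^*-\omega$. At $\omega=\omega^*$ and $y=0$, we have $X_\pm=\Delta/\Sigma$ and $F_\pm=\Theta:=\Sigma^2/4$.

**Claim: $0\notin\mathcal T^+(\omega^*)$.** Suppose that a positive minimizer has $F_+=F_-$. It ties with $y=0$, so $F_\pm=\Theta$.

Choose $\chi$ as in (7). Then $\chi\ne0$, and minimality forces equality in (7). Write $1/\chi=u_1+\mathrm iu_2$, and put

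$$R=u_1^2+u_2^2,\quad e=2u_2y-y^2,\quad D(t)=e+2u_1t-t^2,\quad F(t)=\frac{\beta y}t+\frac R{D(t)}.$$

Then $F_\pm=F(t_\pm)$ and $h_\pm:=R/D(t_\pm)=f(X_\pm)\ge1$.

Every nearby triple $(y,u_1,u_2)$ defines a state, and $\omega^*_\pm=1/(\Sigma t_\pm)$. Our triple is therefore a critical point of $F(t_+)/t_++F(t_-)/t_-$. Differentiating in $u_1$ and in $u_2$ gives

$$u_1\sum_\pm\frac{h_\pm}{t_\pm}=\sum_\pm h_\pm^2,\qquad u_2\sum_\pm\frac{h_\pm}{t_\pm}=y\sum_\pm\frac{h_\pm^2}{t_\pm}.\tag{19}$$

The second equation implies $u_2\ge y$, so $e>0$. Multiplying the triple by $\kappa$ replaces $F(t)$ with $F(t/\kappa)$. Differentiating at $\kappa=1$ gives

$$F'(t_+)+F'(t_-)=0.\tag{20}$$

Let $\psi=\beta y/\Theta>0$, so that $h_\pm=\Theta(1-\psi/t_\pm)$. The monic cubic

$$\frac{tD(t)(F(t)-\Theta)}\Theta=(t-\psi)(t^2-2u_1t-e)+\frac{Rt}\Theta$$

vanishes at $t_\pm$ and has constant term $e\psi$. It therefore equals $(t^2-\Sigma t+1)(t+e\psi)$. Comparing the coefficients of $t^2$, and differentiating at $t_\pm$, gives

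$$2u_1=\Sigma-\psi(1+e),\qquad F'(t_\pm)=\pm\frac{\Delta\Theta^2}R\left(1+\frac{e\psi}{t_\pm}\right)\left(1-\frac\psi{t_\pm}\right).$$

So (20) becomes $e-1=e\psi\Sigma$. Put $Q=t_+^{-2}+t_-^{-2}=\Sigma^2-2$. The first equation of (19), multiplied by $4/\Theta$, now reads

$$\begin{aligned}
0&=2\big(\Sigma-\psi(1+e)\big)(\Sigma-\psi Q)-\Sigma^2(2-2\psi\Sigma+\psi^2Q)\\
&=-2\psi\Sigma(e-1)+\psi^2Q(2e-Q)\\
&=-\psi^2(4e+Q^2).
\end{aligned}$$

The last expression is negative. This contradiction proves the claim.

**Choice of parameters.** Suppose first that all elements of $\mathcal T^+(\omega^*)$ have the same sign. By continuity and compactness, the elements of $\mathcal T^+(\omega)$ have this sign for all $\omega$ near $\omega^*$. Choose such an $\omega$ for which $\tau^0(\omega)$ has the opposite sign. Then $\beta_1=\beta_c(\omega)$ and any $\beta_0>\beta_1$ satisfy properties 1 and 2.

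Suppose instead that $\mathcal T^+(\omega^*)$ contains both signs. Take $\omega=\omega^*$ and $\beta_1=\beta_c(\omega^*)$. Adding the optimality inequalities for two prices shows that every minimizer at the lower price is at least every minimizer at the higher price. This has two consequences:

- The minimizer is unique for all but countably many prices.
- As $\beta\uparrow\beta_1$, the minimizers accumulate only at positive minimizers for $\beta_1$.

Choose $\beta_0$ slightly below $\beta_1$, with a unique minimizer. Its imbalance is close to $\mathcal T^+(\omega^*)$, and is nonzero by the claim. Properties 1 and 2 again hold.

Finiteness of $\mathcal T$ is automatic, and the rest of properties 1 and 2 is a first-order condition with algebraic coefficients. By the Tarski–Seidenberg principle [15], the parameters can be chosen algebraic. The values $\Phi$ and the elements of $\mathcal T$ are then algebraic too.

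**Property 3.** We use the Łojasiewicz inequality [15]: if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2=0$ wherever $f_1=0$, then $|f_2|\le C|f_1|^\theta$ for some $C,\theta>0$.

Apply it on the compact set of states with weighted cost at most $\Phi+1$. Take $f_1$ to be the weighted cost minus $\Phi$, and $f_2$ the distance from the imbalance to $\mathcal T$. ∎

### B. Proof of Lemma 5

The constants of Lemma 4 depend only on $t_\pm$. They lie in a fixed number field and are built into the reduction. Assume $\tau_0<0$; otherwise use $F_--F_+$ as the imbalance throughout.

Let $\tau_1>\tau_2$ be the two largest elements of $\mathcal T(\omega,\beta_1)$, so that $\tau_1>0$. Define

$$\mathcal B=\left\{\frac{\tau_1-\tau}{\tau_1-\tau_2}:\tau\in\mathcal T(\omega,\beta_1)\right\}.$$

This finite set contains $0$ and $1$. Its other elements are at least $1+\gamma_0$, for a fixed $\gamma_0\in(0,1]$. Put $\bar b=\max\mathcal B$ and $R=\lceil1+2M\bar b/\gamma_0\rceil$. Define

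$$W_j=\sum_{i\in\mathcal S_j}R^i\quad(1\le j\le M),\qquad T=\sum_{i=1}^{N_0}R^i.$$

Choose a moderate integer $W_{M+1}\ge T+1$, large enough that

$$W_0:=\frac{\tau_1\sum_{j=1}^{M+1}W_j-(\tau_1-\tau_2)T}{|\tau_0|}\ge1.$$

Finally, put $V=\sum_{j=0}^{M+1}W_j\Phi(\omega,\beta^{(j)})$.

Suppose that every state is minimizing, and let $b_j\in\mathcal B$ correspond to the imbalance of state $j\ge1$. Then

$$\omega_+U_++\omega_-U_-=V,\qquad U_+-U_-=(\tau_1-\tau_2)\Big(T-\sum_{j\ge1}W_jb_j\Big).\tag{21}$$

*Part 1.* Given a cover, take $b_j=1$ on its sets and $b_j=0$ otherwise. By (21), $U_+=U_-=V$. These states come from a fixed finite set.

Now increase every $y_j$ by $\epsilon/(4t_+\sum_lW_l\beta^{(l)})$, where $\epsilon$ is chosen below. This preserves (6), raises $U_\pm$ by at most $\epsilon/4$, and makes each $1/y_j$ moderate.

*Part 2.* Suppose that no cover exists. We first show that

$$\Big|\sum_{j\ge1}W_jb_j-T\Big|\ge1\qquad\text{for all }b_j\in\mathcal B.\tag{22}$$

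This is clear if $b_{M+1}\ne0$. Otherwise the difference equals $\sum_iR^ie_i$, where

$$e_i=\sum_{j:\,i\in\mathcal S_j}b_j-1\in\{-1,0\}\cup[\gamma_0,M\bar b].$$

If all $e_i$ vanished, the sets with $b_j=1$ would form an exact cover. So let $i$ be the largest index with $e_i\ne0$. The difference then has modulus at least

$$R^i\Big(\gamma_0-\frac{M\bar b}{R-1}\Big)\ge\frac{\gamma_0R}2\ge1,$$

which proves (22).

Now suppose that some states have $\max U_\pm\le V+\epsilon$. Since $\omega_+U_++\omega_-U_-\ge V$, we have $0\le V+\epsilon-U_\pm\le\epsilon/\omega_\pm$. Hence $|U_+-U_-|\le\epsilon/\min\omega_\pm$.

Since all $W_j\ge1$, each state has weighted cost within $\epsilon$ of its minimum. By Lemma 4(3), each imbalance is within $C\epsilon^\theta$ of the imbalance of a minimizing state. Equations (21) and (22) then give

$$\tau_1-\tau_2\le\frac\epsilon{\min\omega_\pm}+C\epsilon^\theta\sum_jW_j.$$

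This fails when $\epsilon=2^{-P(M+N_0)}$ for a sufficiently large fixed polynomial $P$. We choose $\epsilon$ in this way. ∎
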